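\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{corollary}[theorem]{\textbf{Corollary}}
\newtheorem{definition}[theorem]{\textbf{Definition}}
\newtheorem{lemma}[theorem]{\textbf{Lemma}}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Overshoot of Tsallis--Fisher Information along Heat Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For $q>3$, Tsallis entropy need not be concave along the heat flow: its time derivative, the $q$-Fisher information, can increase. We ask by how much. Let $M_d(q)$ be the supremum of the factors by which the $q$-Fisher information of a probability density on $\R^d$ can grow between two times. For $q>0$, we prove that $M_d(q)$ is finite exactly when $q\ge1-2/d$. For $3<q\le4$ and in every dimension, $M_d(q)-1$ lies between two absolute positive multiples of $\exp\big(-4\pi\sqrt{2/(3(q-3))}\,\big)$, so the loss of concavity vanishes to infinite order at $q=3$. As $q\to\infty$, the order of $M_d(q)$ is $\log q$ for $d=1$, $(\log q)^2$ for $d=2$, and $q^{1-2/d}$ for fixed $d\ge3$. Its supremum over all dimensions has order $q/\sqrt{\log q}$. The estimate near $q=3$ comes from a sum-of-squares argument whose coefficients solve a Riccati-type equation.
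\end{abstract}

\section{Introduction}

Shannon entropy is produced at a decreasing rate along the heat flow. Equivalently, Gaussian smoothing never increases Fisher information. This fact underlies the work of McKean \cite{mckean} and Costa \cite{costa}, and much effort has gone into finding other entropies that share it.

For Tsallis entropy of index $q$, the production rate is the $q$-Fisher information $I_q$. In dimension one, Hung \cite{hung} proved that $I_q$ is nonincreasing for $0<q\le3$; see also Wu, Yu and Guo \cite{wyg}. Sun \cite{sun} proved this in all dimensions for $1\le q\le3$ and showed that the endpoint $3$ cannot be raised. Wu and Yu \cite{wy} extended the result for $1\le q\le3$ to weighted manifolds of nonnegative curvature, under regularity assumptions.

These results concern the sign of a derivative at one instant. For $q>3$ they show that $I_q$ can start to rise, but they do not say how high it can go, or whether the rise is bounded. The sharpness proof in \cite{sun} gives a reason to ask. The inequality behind the endpoint is saturated there by regularizations of the profile $|x|^{3/2}$, and only at a logarithmic rate. This suggests that, just above $q=3$, a density that violates concavity must have structure on very many scales. The heat flow erases the finest of these scales almost at once.

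We therefore study the optimal constant $M_d(q)$ in
\[
I_q(\phi_t)\le M_d(q)\,I_q(\phi_s),\qquad 0<s\le t,
\]
for heat flows of probability densities on $\R^d$. We find exactly when it is finite. We also determine, up to constant factors, both $M_d(q)-1$ as $q\downarrow3$ and $M_d(q)$ as $q\to\infty$. To our knowledge, this constant has not been studied in the range where it exceeds one.

\paragraph{The method}
Sum-of-squares proofs add divergences with constant coefficients to the integrand until it becomes nonnegative \cite{jm,hung,wyg,sun}. No such certificate exists for $q>3$. We start from the certificate of \cite{sun} at $q=3$ and let its coefficients depend on the scale variable $\log(t|\nabla\log\phi_t|^2)$. Positivity then becomes a Riccati-type equation, which has a small solution on a long but finite interval. Above this interval we use a lower bound on the Hessian of $\log\phi_t$. Below it we use an exponentially small correction to $I_q$. An explicit periodic profile shows that the resulting bound has the right order.

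For large $q$ the mechanism is different. A small hole in a nearly constant density costs little Fisher information, but smoothing turns it into a large hole in $\phi_t^{q/2}$. The overshoot is then governed by comparisons between volume and capacity.

\paragraph{Related ideas}
Scales of the form $\exp(-c/\sqrt{\eps})$ are familiar from slightly supercritical inverse-square potentials \cite{case,klss}, and the link between Hardy inequalities and Riccati equations is classical. The Hessian bound is the Euclidean case of Hamilton's estimate \cite{hamilton}. For large $q$ we use Maz'ya's dyadic truncation \cite{mazya} and a standard measure--capacity consequence of Gross's logarithmic Sobolev inequality \cite{gross,br}. The gain of $\sqrt{\log q}$ in the dimension-free bound resembles the gain in the theorem of Eldan and Lee \cite{el}, which we do not use.

\paragraph{Notation}
We write $|\cdot|$ for Euclidean and Frobenius norms and for volume or area, and $\|\cdot\|_r$ for the $L^r$ norm of a random variable. Integrals without a domain are over $\R^d$. The letters $c,C$ denote positive constants, absolute unless a subscript indicates otherwise. We write $A\asymp B$ for $cB\le A\le CB$.

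\paragraph{Organization}
Section \ref{sec:main} states the results, and Section \ref{sec:prelim} contains two preliminary lemmas. Section \ref{sec:near} treats $q$ close to $3$. Section \ref{sec:far} treats the remaining indices and is independent of Section \ref{sec:near}. Section \ref{sec:concl} concludes.

\section{Problem Set Up and Main Results}\label{sec:main}

Let $p_t(x)=(4\pi t)^{-d/2}e^{-|x|^2/(4t)}$ and $P_tf=f*p_t$. For a probability density $\phi_0$, put $\phi_t=P_t\phi_0$, so that $\partial_t\phi_t=\Delta\phi_t$. For $q>0$, the Tsallis entropy and the $q$-Fisher information are
\[
S_q(\phi)=\frac{1-\int\phi^q}{q-1},\qquad
I_q(\phi)=\frac4q\int|\nabla\phi^{q/2}|^2=q\int\phi^{q-2}|\nabla\phi|^2,
\]
with $S_1$ the Shannon entropy. For $q>1$ and $t>0$ both are finite along the flow, and $\frac{d}{dt}S_q(\phi_t)=I_q(\phi_t)$.

\begin{definition}[Overshoot constant]
$M_d(q)\in[1,\infty]$ is the supremum of $I_q(\phi_t)/I_q(\phi_s)$ over all probability densities $\phi_0$ on $\R^d$ and all $0<s\le t$ with $I_q(\phi_s)<\infty$.
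\end{definition}

In this notation, the theorem of \cite{sun} gives $M_d(q)=1$ for $1\le q\le3$ and $M_d(q)>1$ for $q>3$.

\paragraph{Finiteness}
The only obstruction to a bounded overshoot is the behavior of the heat kernel itself.

\begin{theorem}\label{thm:finite}
Let $q>0$. Then $M_d(q)<\infty$ if and only if $q\ge1-2/d$.
\end{theorem}

\paragraph{The onset at $q=3$}
Our main result measures the failure of concavity just beyond the endpoint.

\begin{theorem}\label{thm:onset}
There are absolute constants $c,C>0$ such that, for all $d\ge1$ and $3<q\le4$,
\begin{equation}\label{eq:onset}
c\exp\Big(-4\pi\sqrt{\frac{2}{3(q-3)}}\Big)\le M_d(q)-1\le C\exp\Big(-4\pi\sqrt{\frac{2}{3(q-3)}}\Big).
\end{equation}
\end{theorem}

For orientation, the exponential in \eqref{eq:onset} is below $10^{-14}$ at $q=3.1$.

\paragraph{Large indices}
The dimension, which does not appear in \eqref{eq:onset}, determines the growth for large $q$.

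\begin{theorem}\label{thm:large}
For $q\ge3$,
\[
M_1(q)\asymp\log q,\qquad M_2(q)\asymp(\log q)^2,\qquad
c_d\,q^{1-2/d}\le M_d(q)\le C_d\,q^{1-2/d}\quad(d\ge3).
\]
Moreover, $M_d(q)\le Cq/\sqrt{\log q}$ for every $d$, and $M_d(q)\ge cq/\sqrt{\log q}$ whenever $d\ge\log q$.
\end{theorem}

These theorems give a substitute for concavity at every index $q>3$.

\begin{corollary}
For $q>1$, $0<s\le t$ and $h>0$,
\[
S_q(\phi_{t+h})-S_q(\phi_t)\le M_d(q)\,\big[S_q(\phi_{s+h})-S_q(\phi_s)\big].
\]
The constant $M_d(q)$ is optimal, and for fixed $q$ it is bounded uniformly in $d$.
\end{corollary}

The inequality follows by integrating $I_q(\phi_{t+h'})\le M_d(q)I_q(\phi_{s+h'})$ over $0\le h'\le h$. Optimality follows by letting $h\to0$.

\section{Integration by Parts and Admissible Test Data}\label{sec:prelim}

The first lemma is standard; compare \cite{wyg,sun,hamilton}.

\begin{lemma}\label{lem:reg}
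(i) Let $q\ge1$, $0<t_1<t_2$, and let $\alpha_1,\dots,\alpha_n$ be multi-indices. Then $\phi_t^q\prod_i(|\partial^{\alpha_i}\phi_t|/\phi_t)$ is dominated by a single integrable function for $t\in[t_1,t_2]$.

(ii) If $f\ge0$ is bounded or integrable, and not a.e.\ zero, then $\nabla^2\log P_tf\ge-\frac1{2t}\mathrm{Id}$.
\end{lemma}

\begin{proof}
The ratio $\partial^\alpha p_t/p_t$ is a polynomial in $x$. By Jensen's inequality,
\[
\phi_t\,|\partial^\alpha\phi_t/\phi_t|^n\le\phi_0*\big(|\partial^\alpha p_t/p_t|^np_t\big),
\]
and the right side is at most a constant multiple of $\phi_{2t_2}$. Since $\phi_t$ is bounded, (i) follows from the arithmetic--geometric mean inequality. For (ii), the function $e^{|x|^2/(4t)}P_tf(x)$ is the Laplace transform of a positive measure, so it is log-convex.
\end{proof}

A $C^1$ vector field $X$ with $X$ and $\operatorname{div}X$ integrable satisfies $\int\operatorname{div}X=0$, as one sees with a cutoff function. Part (i) thus justifies the differentiations and integrations by parts in Section \ref{sec:near}.

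For the lower bounds it is convenient to use data that do not decay.

\begin{lemma}\label{lem:transfer}
Let $q\ge1$, $n\le d$ and $t>0$. The inequality
\[
\int_\Omega|\nabla(P_tf)^{q/2}|^2\le M_d(q)\int_\Omega|\nabla f^{q/2}|^2
\]
holds in each of the following cases.

(i) $\Omega$ is a cubic torus of dimension $n$ and $f$ is positive and Lipschitz.

(ii) $\Omega=\R^n$ and $f^{q/2}$ is Lipschitz, takes values in $[0,1]$, and equals $1$ outside a compact set.
\end{lemma}

\begin{proof}
In case (i), regard $f$ as a periodic function on $\R^d$ and put $\chi_N(x)=\exp(-\sqrt{1+|x/N|^2})$. Since $|\nabla\log\chi_N|\le1/N$, for each fixed $s>0$ we have, uniformly in $x$,
\[
P_s(f\chi_N)=\chi_N\,(P_sf+O(1/N)),\qquad
\nabla P_s(f\chi_N)=\chi_N\,(\nabla P_sf+O(1/N)).
\]
Hence $N^{-d}I_q(P_s(f\chi_N))$ converges to $\int_\Omega|\nabla(P_sf)^{q/2}|^2$ times a positive constant independent of $s$. Normalizing the mass does not change ratios of $I_q$. We obtain the inequality between times $s$ and $t$, and then let $s\to0$.

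In case (ii), apply (i) to the periodic extension $f_j$ of $\max(f,1/j)$ from $[-j,j]^n$. Its right side is at most that of $f$. Since $P_tf_j\to P_tf$ pointwise together with gradients, Fatou's lemma completes the proof.
\end{proof}

\section{Estimation of the Overshoot Near $q=3$}\label{sec:near}

In this section $q=3+\eps$ with $0<\eps\le1$, and $J(t)=I_q(\phi_t)/q$.

\subsection{The upper bound}

We move the time origin to $s$, so that the aim is to compare $J(t)$ with $J(0)$. Lemma \ref{lem:reg}(i) then applies up to $t=0$. Write $\phi=\phi_t$ and
\[
\xi=\frac{\nabla\phi}{\phi},\qquad\rho=|\xi|^2,\qquad H=\frac{\nabla^2\phi}{\phi},\qquad a=\operatorname{tr}H,\qquad b=\langle H\nu,\nu\rangle,
\]
where $\nu=\xi/|\xi|$, and $\nu$ is any unit vector if $\xi=0$. Then
\[
\nabla\xi=H-\xi\otimes\xi,\qquad\nabla\rho=2(H\xi-\rho\xi),\qquad\partial_t\rho=2\langle\xi,\nabla a\rangle.
\]
Lemma \ref{lem:reg}(ii) gives
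\begin{equation}\label{eq:ham}
b\ge\rho-\frac1{2t}.
\end{equation}
For a smooth $F$ with derivatives of polynomial growth, one integration by parts yields
\begin{equation}\label{eq:dF}
\frac d{dt}\int\phi^qF(\rho)=\int\phi^qa\,\Big[qF-2F'\,\big(a+(q-1)\rho\big)-4\rho F''\,(b-\rho)\Big].
\end{equation}
Taking $F(\rho)=\rho$, we get
\begin{equation}\label{eq:dJ}
-J'=\int\phi^q\big(2a^2+(1+\eps)a\rho\big).
\end{equation}

Define a quadratic form in $(a,b,\rho)$ by
\begin{align*}
Q_{\eps,\gamma,z}={}&\big(\tfrac43-\gamma\big)a^2+\big(\tfrac23+\gamma+2z\big)b^2-2z\,ab
+\big[\eps(\tfrac13-\gamma)-2\gamma+2z\big]a\rho\\
&+\big[\eps(\tfrac23+\gamma)-\gamma-4z\big]b\rho+\big[2z-\eps(\tfrac13+\gamma)\big]\rho^2.
\end{align*}
Call $\Gamma\in C^1(\R)$ a \emph{multiplier} if it is nondecreasing, constant near $-\infty$ and near $+\infty$, and $|\Gamma|\le1/3$. Given a multiplier, we always put
\[
\gamma=\Gamma(\log(t\rho)),\qquad z=\Gamma'(\log(t\rho)),
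\]
with the limiting values at $\rho=0$.

\begin{lemma}\label{lem:sos}
For every multiplier and every $t>0$, $\ -J'(t)\ge\int\phi^q\,Q_{\eps,\gamma,z}(a,b,\rho)$.
\end{lemma}

\begin{proof}
Consider the $C^1$ vector field
\[
X=\phi^q\Big[\big(\tfrac13+\gamma\big)\rho\,\xi+\big(\tfrac23+\gamma\big)(a\xi-H\xi)\Big].
\]
We have $\phi^q(a\xi-H\xi)=\phi^{q-2}(\Delta\phi\nabla\phi-\nabla^2\phi\nabla\phi)$ and $\nabla\gamma=2z(H\xi-\rho\xi)/\rho$. Therefore
\begin{align*}
\phi^{-q}\operatorname{div}X={}&\big(\tfrac13+\gamma\big)\rho\,(a+2b+\eps\rho)
+\big(\tfrac23+\gamma\big)\big(a^2-|H|^2+(1+\eps)\rho(a-b)\big)\\
&+2z\big(ab-|H\nu|^2-a\rho+2b\rho-\rho^2\big).
\end{align*}
Subtract $\int\operatorname{div}X=0$ from \eqref{eq:dJ}. The terms $|H|^2$ and $|H\nu|^2$ now have nonnegative coefficients, and both are at least $b^2$. Replacing them by $b^2$ leaves $Q_{\eps,\gamma,z}$.
\end{proof}

For $\eps=0$ and $\Gamma=0$, the computation gives $-J'=\int\phi^3(\frac43a^2+\frac23|H|^2)$. This is the sum-of-squares identity of \cite{sun}, written in the variable $\phi$.

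\begin{lemma}\label{lem:mult}
For every sufficiently small $\eps>0$ there are a multiplier and a number $0<\tau\le C\exp(-4\pi\sqrt{2/(3\eps)})$ such that
\[
Q_{\eps,\gamma,z}(a,b,\rho)\ge\eps^2(a^2+b^2+\rho^2)-\tfrac1{10}\,\rho^2\,\mathbf 1_{\{t\rho\le\tau\}}
\]
for all $t>0$, $\rho\ge0$, $a\in\R$ and $b\ge\rho-1/(2t)$.
\end{lemma}

\begin{proof}
Let $\widetilde Q=Q_{\eps,\gamma,z}-\eps^2(a^2+b^2+\rho^2)$. By continuity, if $\gamma_0\in(0,1/6)$ is small and $|\eps|,|\gamma|,|z|\le2\gamma_0$, then
\begin{equation}\label{eq:crude}
\widetilde Q\ge\tfrac43a^2+\tfrac23b^2-\tfrac1{10}(a^2+b^2+\rho^2).
\end{equation}
The right side is always at least $-\rho^2/10$, and it is nonnegative if $b\ge\rho/2\ge0$.

The function $\mu(\eps,\gamma,z)=\min_{a,b}\widetilde Q(a,b,1)$ is analytic near the origin, because the quadratic part in $(a,b)$ is positive definite. Give $\gamma$ weight one and give $\eps,z$ weight two. The minimum of $\frac43a^2+\frac23b^2-2\gamma a-\gamma b$ is $-\frac98\gamma^2$, so
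\[
\mu=2z-\tfrac13\eps-\tfrac98\gamma^2+(\text{terms of weight at least three}).
\]
By the analytic implicit function theorem, $\mu=0$ has a solution $z=\Psi(\eps,\gamma)$ near the origin. For $\eps>0$ it satisfies
\[
\Psi=\Psi_0+\gamma(\beta_1\eps+\beta_2\gamma^2)+O(\Psi_0^2),\qquad
\Psi_0=\frac\eps6+\frac{9\gamma^2}{16},
\]
with real constants $\beta_1,\beta_2$. Fix $\gamma_0$ so small that also $\Psi_0/2\le\Psi\le\gamma_0$ for $0<\eps\le\gamma_0$ and $|\gamma|\le\gamma_0$. In this region
\[
\frac1\Psi=\frac1{\Psi_0}-\frac{\gamma(\beta_1\eps+\beta_2\gamma^2)}{\Psi_0^2}+O(1).
\]
The middle term is odd in $\gamma$. Consequently,
\[
T:=\int_{-\gamma_0}^{\gamma_0}\frac{d\gamma}{\Psi}=\int_\R\frac{d\gamma}{\Psi_0}+O(1)=4\pi\sqrt{\frac2{3\eps}}+O(1).
\]

Let $\Gamma$ solve $\Gamma'=\Psi(\eps,\Gamma)$ on $[-T,0]$, with $\Gamma(-T)=-\gamma_0$ and hence $\Gamma(0)=\gamma_0$. Extend it to $\R$ by letting $\Gamma'$ fall linearly to zero over the two adjacent unit intervals. This is a multiplier with $|\Gamma|\le2\gamma_0$ and $0\le\Gamma'\le\gamma_0$. Put $\tau=e^{-T}$.

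If $\tau\le t\rho\le1$, then $\mu=0$, so $\widetilde Q\ge0$ by homogeneity. If $t\rho\ge1$, then $b\ge\rho/2$, so $\widetilde Q\ge0$ by \eqref{eq:crude}. If $t\rho\le\tau$, then \eqref{eq:crude} gives $\widetilde Q\ge-\rho^2/10$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:onset}]
For small $\eps$, define the corrected information
\[
\mathcal J(t)=\int\phi^q\rho\,\big(1+\tau e^{-t\rho/\tau}\big).
\]
The correction $F(\rho)=\tau\rho e^{-t\rho/\tau}$ satisfies, uniformly in $t$,
\[
|F|\le\tau\rho,\qquad|F'|+\rho|F''|\le C\tau,\qquad\partial_tF=-\rho^2e^{-t\rho/\tau}.
\]
By \eqref{eq:ham}, \eqref{eq:dF} and Lemmas \ref{lem:sos} and \ref{lem:mult},
\[
\mathcal J'(t)\le\int\phi^q\Big[(C\tau-\eps^2)(a^2+b^2+\rho^2)+\rho^2\big(\tfrac1{10}\mathbf 1_{\{t\rho\le\tau\}}-e^{-t\rho/\tau}\big)\Big].
\]
There is an absolute $\eps_0>0$ such that $C\tau\le\eps^2$ for $\eps\le\eps_0$. For such $\eps$ the integrand is nonpositive, since $e^{-1}>1/10$. Hence
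\[
J(t)\le\mathcal J(t)\le\mathcal J(0)=(1+\tau)J(0).
\]
For $\eps_0\le\eps\le1$, the claim follows from the dimension-free upper bound in Theorem \ref{thm:large}.
\end{proof}

\subsection{The lower bound}

By Lemma \ref{lem:transfer}(i), it suffices to construct a smooth positive periodic function $f$ on $\R$ with a large enough overshoot. We now write $f_t=P_tf$ and $J(t)=\int_\Omega f_t^{q-2}(f_t')^2dx$, where $\Omega$ is one period.

\paragraph{The profile}
Let $\ell>0$ be an absolute constant, chosen below. Put
\[
k=\sqrt{\frac{\eps(3+\eps)}8},\qquad L=\frac\pi k+\ell,\qquad\kappa=\frac\pi L<1,
\]
and, for $0\le y\le L$,
\[
\sigma(y)=\frac{\sin\kappa y}{\kappa},\qquad V(y)=e^{-2\eps y/3}\,\sigma(1+\sigma)^{1/3}.
\]
Note that $\sigma\asymp\min(y,L-y)$. The function $V$ is smooth on $[0,L]$, positive in the interior, and has simple zeros at both ends. The solution of
\[
f''=\frac{V'(\log f)}{2f},\qquad f(0)=1,\quad f'(0)=0,
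\]
satisfies $(f')^2=V(\log f)$. It is therefore smooth and periodic, and it goes from $1$ to $e^L$ and back in each period. On each half-period we use the variable $y=\log f$, for which $|dx|=e^yV^{-1/2}|dy|$.

\paragraph{The initial slope}
Equation \eqref{eq:dJ} and an integration by parts give
\begin{align*}
J'(0)&=\int_\Omega\Big[\frac{\eps(1+\eps)}3f^{q-4}(f')^4-2f^{q-2}(f'')^2\Big]dx\\
&=2\int_0^Le^{\eps y}\Big[\frac{\eps(1+\eps)}3V^{3/2}-\frac89\big((V^{3/4})'\big)^2\Big]dy.
\end{align*}
Write $V^{3/4}=e^{-\eps y/2}W$, where $W=\omega(\sigma)$ and $\omega(s)=s^{3/4}(1+s)^{1/4}$. Since $W$ vanishes at both ends and $\frac38\eps(1+\eps)-\frac14\eps^2=k^2$, we obtain
\[
J'(0)=\frac{16}9\int_0^L\big(k^2W^2-(W')^2\big)dy.
\]
We have $\omega'(s)^2=O(s^{-1/2})$ at zero and $\omega'(s)=1+O(s^{-2})$ at infinity. Thus $K=\int_0^\infty|\omega'(s)^2-1|\,ds$ is finite. Using $W\ge\sigma$ and $W'=\omega'(\sigma)\cos\kappa y$, we get
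\[
\int_0^LW^2\ge\frac L{2\kappa^2},\qquad
\int_0^L(W')^2\le\frac L2+\int_0^L|\omega'(\sigma)^2-1|\,|\sigma'|\,dy\le\frac L2+2K.
\]
Since $k/\kappa=1+k\ell/\pi$ and $L\ge\pi/k$, we have $\frac L2(k^2/\kappa^2-1)\ge\ell$. We choose $\ell=2K+1$. Then
\begin{equation}\label{eq:slope}
J'(0)\ge1.
\end{equation}
With this choice $\eps L\le C$, and hence $V\ge c\min(y,L-y)$.

\paragraph{Persistence of the slope}
All derivatives of $\sigma$ of positive order are bounded by one, so $|V^{(i)}(y)|\le C_i(1+y)^2$. By induction, for $j\ge1$ the function $f^{j-1}f^{(j)}$ is a universal polynomial in $f'$ and the $V^{(i)}(\log f)$. As $f\ge1$, this gives
\[
|f^{(j)}|\le C_j\,f^{1-9j/10}.
\]
In particular $|(\log f)'|\le C$, so $e^{-C|x'|}\le f(x+x')/f(x)\le e^{C|x'|}$. Convolving with $p_t$, we find for $0\le t\le1$ that
\[
f_t\asymp f,\qquad|f_t^{(j)}|\le C_j\,f^{1-9j/10}.
\]
The second time derivative of $f_t^{q-2}(f_t')^2$ is a linear combination, with bounded coefficients, of products $f_t^q\prod_i(f_t^{(j_i)}/f_t)$ with $\sum_ij_i=6$. Since $q\le4$, it follows that
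\[
|J''(t)|\le C\int_\Omega f^{q-27/5}dx\le C\int_0^Le^{-2y/5}\,V^{-1/2}dy\le C,\qquad0\le t\le1.
\]
Together with \eqref{eq:slope}, this gives an absolute $t_0>0$ with $J(t_0)\ge J(0)+t_0/2$. On the other hand,
\[
J(0)=2\int_0^Le^{(2+\eps)y}\,V^{1/2}dy\le C\int_0^Le^{2y}(1+L-y)\,dy\le Ce^{2L}.
\]
Thus $M_d(q)-1\ge ce^{-2L}$. Finally, $2L=4\pi\sqrt{2/(3\eps)}+O(1)$, which completes the proof of Theorem \ref{thm:onset}.

\section{Estimation of the Overshoot for Small and Large $q$}\label{sec:far}

By scaling we may assume $t-s=1/2$. Write $P=P_{1/2}$, so that $Pf(x)=\E f(x+Z)$ and $\nabla Pf(x)=\E[f(x+Z)Z]$, with $Z$ a standard Gaussian vector. As in \cite{sun}, we pass to the power $q/2$ of the density:
\[
m=\frac q2,\qquad u=\phi_s^m,\qquad v=\phi_t^m=(Pu^{1/m})^m,\qquad G=\int|\nabla u|^2.
\]
The function $u$ is smooth and positive, and it tends to zero at infinity. We must compare $\int|\nabla v|^2$ with $G$.

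\begin{lemma}\label{lem:sob}
Let $2\le r<\infty$, with $r\le2d/(d-2)$ if $d\ge3$. Put $s_r=r$ if $d=2$ and $s_r=1$ otherwise. If $\bar u$ is the mean of $u$ over the ball $B(x_0,R)$, then
\begin{equation}\label{eq:sob}
\Big(\int|u(y)-\bar u|^re^{-r|y-x_0|/R}dy\Big)^{2/r}\le C_d\,s_r\,R^{2-d+2d/r}\int|\nabla u(y)|^2e^{-|y-x_0|/R}dy.
\end{equation}
Consequently,
\begin{equation}\label{eq:sob2}
\int\big\|\,(u(x+Z)-Pu(x))\,|Z|\,\big\|_r^2\,dx\le C_{d,r}\,G.
\end{equation}
\end{lemma}

\begin{proof}
Take $x_0=0$ and $R=1$. The Sobolev--Poincar\'e inequality from $H^1$ to $L^r$ on the unit ball holds with constant $C_d\sqrt{s_r}$; see \cite[Ch.~7]{gt}. Rescaling it to $B_j=B(0,j)$ and comparing the means over $B_1$ and $B_j$ gives
\[
\|u-\bar u\|_{L^r(B_j)}\le C_d\sqrt{s_r}\,j^{d+1}\|\nabla u\|_{L^2(B_j)}
\le C_d\sqrt{s_r}\,j^{d+1}e^{j/2}\Big(\int|\nabla u|^2e^{-|y|}dy\Big)^{1/2}.
\]
Multiply by $e^{1-j}$ and sum over $j\ge1$ to obtain \eqref{eq:sob}. For \eqref{eq:sob2}, apply \eqref{eq:sob} with $x_0=x$ and $R=1$, use $|Pu(x)-\bar u|\le\|u(x+Z)-\bar u\|_r$, and integrate in $x$.
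\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
By scaling, $I_q(p_t)$ is a positive multiple of $t^{d(1-q)/2-1}$. The datum $\phi_0=p_1$ therefore shows that $M_d(q)=\infty$ for $q<1-2/d$.

Let $1-2/d\le q<1$ and $r=2/q$, which is allowed in Lemma \ref{lem:sob}. Fix $x$ and put $U=u(x+Z)$ and $\lambda=\E U$. Then $v(x)=\|U\|_r\ge\lambda$. Since $|U^r-\lambda^r|\le r|U-\lambda|(U+\lambda)^{r-1}$, H\"older's inequality gives
\[
|\nabla v(x)|=\frac1r\,v(x)^{1-r}\big|\E[(U^r-\lambda^r)Z]\big|\le2^{r-1}\big\|(U-\lambda)|Z|\big\|_r.
\]
Now apply \eqref{eq:sob2}. The range $1\le q\le3$ is covered by \cite{sun}, and the range $q\ge3$ by Theorem \ref{thm:large}, which we prove next.
\end{proof}

\subsection{Reduction to the holes of $u$}

From now on $m\ge3/2$. Then $u$ is Lipschitz and belongs to $H^1$. For $\lambda>0$, define
\[
\psi_\lambda=m\big(8^{-1/m}-(u/\lambda)^{1/m}\big)_+,\qquad h_\lambda=P\psi_\lambda,\qquad
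E_\lambda=\lambda^2e^{-2h_\lambda/3}|\nabla h_\lambda|^2.
\]
We have $0\le\psi_\lambda\le m\mathbf 1_{\{u<\lambda/8\}}$ and $0<h_\lambda\le m$.

\begin{lemma}\label{lem:holes}
At every point where $Pu\le2\lambda$, $\ |\nabla v|^2\le C\big(P|\nabla u|^2+E_\lambda\big)$.
\end{lemma}

\begin{proof}
Let $g=(u/\lambda)^{1/m}$. Then $m(g-1)=\chi-\psi_\lambda$, where
\[
\chi=m\big(\max(u/\lambda,1/8)^{1/m}-1\big),\qquad\chi\le u/\lambda,\qquad|\nabla\chi|\le8|\nabla u|/\lambda.
\]
Where $Pu\le2\lambda$, we get $Pg\le1+(2-h_\lambda)/m$. Since $(m-1)/m\ge1/3$, this implies $(Pg)^{m-1}\le e^{2-h_\lambda/3}$. The claim follows from $\nabla v=\lambda(Pg)^{m-1}(P\nabla\chi-\nabla h_\lambda)$.
\end{proof}

The term $P|\nabla u|^2$ integrates to $G$. It remains to choose $\lambda$ at each point and estimate $E_\lambda$.

\subsection{Upper bounds in a fixed dimension}

\paragraph{The case $d\ge3$}
Take $r=2d/(d-2)$ and, at the point $x$, take $\lambda=Pu(x)$. We have $\psi_\lambda\le m(2|u/\lambda-1|)^r$. By H\"older's inequality,
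\[
\lambda|\nabla h_\lambda(x)|\le\lambda\,\E[\psi_\lambda(x+Z)|Z|]\le2\,h_\lambda(x)^{1-1/r}\,m^{1/r}\,\big\|(u(x+Z)-\lambda)|Z|\big\|_r.
\]
The function $h^{1-1/r}e^{-h/3}$ is bounded. Thus \eqref{eq:sob2} gives $M_d(q)\le C_dm^{2/r}=C_dm^{1-2/d}$.

\paragraph{The cases $d=1,2$}
Take $r=2+2\log_2m$ and $R=\sqrt r$. Tile $\R^d$ by cubes $K$ of side $R$ and center $x_K$. Let $\bar u_K$ be the mean of $u$ over $B(x_K,R)$, and put
\[
N_K=\sup_{x\in K}\|u(x+Z)-\bar u_K\|_r.
\]
For $x\in K$ we have $e^{-|y-x|^2/(2r)}\le Ce^{-|y-x_K|/R}$. Also $R^{2d/r}\le C$. Summing \eqref{eq:sob} over the cubes gives
\[
\sum_K|K|N_K^2\le C\,r\,s_r\,G.
\]
Since $rs_r\asymp(\log q)^d$, it suffices to find for each $K$ a level $\lambda$ with $Pu\le2\lambda$ on $K$ and $\int_KE_\lambda\le C|K|N_K^2$.

If $N_K\le\bar u_K/4$, take $\lambda=\bar u_K$. On $K$ we have $Pu\le2\lambda$, and Markov's inequality gives
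\[
|\nabla h_\lambda(x)|\le\|\psi_\lambda(x+Z)\|_2\le m\,(2N_K/\lambda)^{r/2}\le m\,2^{1-r/2}\,(2N_K/\lambda)=2N_K/\lambda.
\]
Hence $E_\lambda\le4N_K^2$ on $K$.

If $N_K>\bar u_K/4$, take $\lambda=5N_K$, so that $Pu\le\lambda$ on $K$. Restrict $h=h_\lambda$ to a line parallel to a coordinate axis, and put $l=\log h$. We have $l\le\log m$, and $l''\ge-1$ by Lemma \ref{lem:reg}(ii). Thus $\log m\ge l+\theta l'-\theta^2/2$ for every real $\theta$, which gives $(l')^2\le2\log(m/h)$. Let
\[
A(h)=\int_0^h\theta e^{-2\theta/3}d\theta\le C\min(1,h^2).
\]
Then $|l'|A(h)\le CR$. On any segment of length $R$,
\[
\int e^{-2h/3}(h')^2=\int l'\,(A(h))'=\big[\,l'A(h)\,\big]-\int l''A(h)\le CR.
\]
Integrating over the remaining coordinate, if any, and summing over directions gives $\int_KE_\lambda\le C\lambda^2|K|$, as required.

\subsection{The dimension-free upper bound}

Let $\Theta(\beta)=\beta\log(e/\beta)$, which increases from $0$ to $1$ on $[0,1]$. We use two standard Gaussian estimates.

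\begin{lemma}\label{lem:gauss}
Let $Y$ be a centered Gaussian vector with covariance $\mathrm{Id}$ or $\frac12\mathrm{Id}$.

(i) For Lipschitz $w$ and $\theta>0$,
\[
\theta^2\,\Theta\big(\mathbb P(|w(Y)|\ge\theta)\big)\le C\,\E\big[w(Y)^2+|\nabla w(Y)|^2\big].
\]
If $\E w(Y)=0$, the term $w(Y)^2$ may be omitted.

(ii) If $\varphi\in[0,1]$ is a random variable with mean $\beta$ and $\nu$ is a unit vector, then
\[
\E[\varphi\langle\nu,Y\rangle^2]\le C\Theta(\beta),\qquad|\E[\varphi Y]|^2\le C\beta\,\Theta(\beta).
\]
\end{lemma}

\begin{proof}
Let $\beta>0$ be the probability in (i), and put $F=\log(e/\beta)\mathbf 1_{\{|w|\ge\theta\}}$. Then $\E e^F\le1+e$. Combine the entropy inequality $\E[w^2F]\le\operatorname{Ent}(w^2)+\E w^2\log\E e^F$ with Gross's inequality $\operatorname{Ent}(w^2)\le2\E|\nabla w|^2$ \cite{gross}. The last assertion of (i) follows from the Gaussian Poincar\'e inequality.

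For (ii), we have $\E[\varphi\langle\nu,Y\rangle^2]\le\theta\beta+\E(\langle\nu,Y\rangle^2-\theta)_+\le\theta\beta+Ce^{-\theta/4}$. Take $\theta=4\log(e/\beta)$. The second bound then follows by Cauchy--Schwarz.
\end{proof}

Let $\lambda$ range over $2^{\mathbb Z}$. Fix a smooth $\zeta:\R\to[0,1]$ that equals $1$ on $[1,2]$ and is supported in $[1/2,4]$. Put $\zeta_\lambda=\zeta(Pu/\lambda)$. Each $\zeta_\lambda$ has compact support, and at most four of them are nonzero at any point. By Lemma \ref{lem:holes},
\[
\int|\nabla v|^2\le CG+C\sum_\lambda\int\zeta_\lambda^2E_\lambda.
\]
Integration by parts and Young's inequality give
\[
\int\zeta_\lambda^2e^{-2h_\lambda/3}|\nabla h_\lambda|^2\le3\int\zeta_\lambda^2e^{-2h_\lambda/3}|\Delta h_\lambda|+9\int|\nabla\zeta_\lambda|^2.
\]
Moreover, $\sum_\lambda\lambda^2|\nabla\zeta_\lambda|^2\le C|\nabla Pu|^2$. By Cauchy--Schwarz,
\begin{equation}\label{eq:split}
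\int|\nabla v|^2\le CG+C\sqrt{\Sigma_1\Sigma_2},
\end{equation}
where
\[
\Sigma_1=\sum_\lambda\lambda^2\int\zeta_\lambda^2\,h_\lambda e^{-4h_\lambda/3},\qquad
\Sigma_2=\sum_\lambda\lambda^2\int\zeta_\lambda^2\,\frac{(\Delta h_\lambda)^2}{h_\lambda}.
\]

\paragraph{Estimate of $\Sigma_1$}
For $0<h\le m$, the identity $\log(em)=\log(em/h)+\log h$ gives
\[
he^{-4h/3}\le\frac{2m}{\log(em)}\,\Theta(h/m).
\]
If $\zeta_\lambda(x)\ne0$, then $Pu(x)\ge\lambda/2$, so
\[
h_\lambda(x)/m\le\mathbb P\big(|u(x+Z)-Pu(x)|\ge3\lambda/8\big).
\]
Lemma \ref{lem:gauss}(i) yields $\lambda^2\Theta(h_\lambda/m)\le CP|\nabla u|^2$ at such points. Therefore
\begin{equation}\label{eq:S1}
\Sigma_1\le\frac{Cm}{\log(em)}\,G.
\end{equation}

\paragraph{Estimate of $\Sigma_2$}
Write $P=\widetilde P^2$, where $\widetilde Pf(x)=\E f(x+Y)$ and $Y$ has covariance $\frac12\mathrm{Id}$. Put $g_\lambda=\widetilde P\psi_\lambda$. Then $\Delta h_\lambda(x)=2\E\langle\nabla g_\lambda(x+Y),Y\rangle$, and Cauchy--Schwarz gives
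\[
\frac{(\Delta h_\lambda(x))^2}{h_\lambda(x)}\le4\,\E\,\frac{\langle\nabla g_\lambda(x+Y),Y\rangle^2}{g_\lambda(x+Y)}.
\]
Integrate against $\zeta_\lambda^2$ and substitute $y=x+Y$. The gradient then no longer depends on $Y$, which is why no dimensional factor appears. Both bounds of Lemma \ref{lem:gauss}(ii) apply and give
\[
\int\zeta_\lambda^2\frac{(\Delta h_\lambda)^2}{h_\lambda}
\le C\int\frac{|\nabla g_\lambda|^2}{g_\lambda}\,\Theta(\widetilde P\zeta_\lambda^2)
\le Cm\int\Theta(\alpha_\lambda)\,\Theta(\beta_\lambda),
\]
where $\alpha_\lambda=\widetilde P\mathbf 1_{\{u<\lambda/8\}}$ and $\beta_\lambda=\widetilde P\mathbf 1_{\{Pu\ge\lambda/2\}}$.

Fix $y$ and let $\bar u=\widetilde Pu(y)$. If $\lambda\le4\bar u$, then $u<\lambda/8$ implies $|u-\bar u|\ge\bar u/2$. Lemma \ref{lem:gauss}(i) and a geometric sum give
\[
\sum_{\lambda\le4\bar u}\lambda^2\,\Theta(\alpha_\lambda(y))\le C\,\widetilde P|\nabla u|^2(y).
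\]
For the other levels, put $w=Pu(y+\cdot)-\bar u$ and $w_\lambda=\min\big((w-\lambda/8)_+,\lambda/8\big)$. If $\lambda>4\bar u$, then $w_\lambda=\lambda/8$ wherever $Pu(y+\cdot)\ge\lambda/2$. Also $\sum_\lambda w_\lambda^2\le w^2$ and $\sum_\lambda|\nabla w_\lambda|^2\le|\nabla w|^2$ a.e. Applying Lemma \ref{lem:gauss}(i) to each $w_\lambda$, and then the Poincar\'e inequality, we get
\[
\sum_{\lambda>4\bar u}\lambda^2\,\Theta(\beta_\lambda(y))\le C\,\E\big[w^2+|\nabla w|^2\big]
\le C\,\widetilde P|\nabla Pu|^2(y)+C\big(\widetilde P(Pu-u)(y)\big)^2.
\]
By Plancherel's theorem, $\int(Pu-u)^2\le G$. Since $\Theta\le1$, integration in $y$ gives $\Sigma_2\le CmG$. Together with \eqref{eq:split} and \eqref{eq:S1}, this proves $M_d(q)\le Cq/\sqrt{\log q}$.

\subsection{Lower bounds}

Since $M_d(q)\ge1$, we may assume that $m$ is large. We use Lemma \ref{lem:transfer}(ii). From here on, $u:\R^n\to[0,1]$ is a radial Lipschitz function that vanishes on $B(0,\varrho)$ and equals $1$ outside $B(0,R/2)$. Write $B_\varrho=B(0,\varrho)$, and let $|S_R|$ be the area of the sphere of radius $R$, with $|S_R|=2$ when $n=1$.

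We have $v=(1-F)^m$, where $F=P(1-u^{1/m})\ge P\mathbf 1_{B_\varrho}$ is radial and tends to zero at infinity. Differentiating the Gaussian kernel shows that $-F'(r)\ge(R/2)F(r)$ for $r\ge R$. Hence, if $F(R)\ge1/m$,
\begin{equation}\label{eq:front}
\int_{\R^n}|\nabla v|^2\ge\frac{R\,|S_R|}2\int_0^{1/m}m^2(1-F)^{2m-2}F\,dF\ge cR\,|S_R|.
\end{equation}

\paragraph{The cases $n=1,2$}
Take $\varrho=m^{-1/4}$ and $R=\frac12\sqrt{\log m}$. Then
\[
F(R)\ge c\,m^{-1/2}e^{-(R+1)^2/2}\ge c\,m^{-3/4}\ge1/m.
\]
Between the radii $\varrho$ and $R/2$, let $u$ be affine in $|x|$ if $n=1$, and affine in $\log|x|$ if $n=2$. Then $\int|\nabla u|^2$ is at most $C/R$ and $C/\log m$, respectively. By \eqref{eq:front}, $M_1(q)\ge c\log m$ and $M_2(q)\ge c(\log m)^2$.

\paragraph{The case $n\ge3$}
For $0<\varrho\le\sqrt n/4$, put $R=\sqrt{n+\varrho^2}$, and let $F_\varrho$ be the value of $P\mathbf 1_{B_\varrho}$ at radius $R$. We claim that
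\begin{equation}\label{eq:llt}
|S_R|\,F_\varrho\ge c\,|B_\varrho|.
\end{equation}
Let $U$ be uniform on $B_\varrho$ and independent of $Z$. Then $|S_R|F_\varrho/|B_\varrho|$ is the density of $|U+Z|$ at $R$. The variable $|U+Z|^2$ has the law of $(|U|+Z_1)^2+\chi^2_{n-1}$, with independent summands. With probability at least $c$, we have $|U|\ge\varrho(1-1/n)$ and $|Z_1|\le1/4$, and then
\[
\big|(|U|+Z_1)^2-\varrho^2\big|\le\varrho+\tfrac14\le\tfrac12\sqrt n.
\]
By Stirling's formula, the density of $\chi^2_{n-1}$ is at least $c/\sqrt n$ within distance $\sqrt n/2$ of $n$. So the density of $|U+Z|^2$ at $R^2$ is at least $c/\sqrt n$. Multiplying by $2R$ proves \eqref{eq:llt}.

At $\varrho=\sqrt n/4$, \eqref{eq:llt} gives $F_\varrho\ge c\,17^{-n/2}/\sqrt n\ge c\,5^{-n}$, while $F_\varrho\to0$ as $\varrho\to0$. If $m\ge C5^n$, we can therefore choose $\varrho$ with $F_\varrho=1/m$. For this radius,
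\[
\frac1m\le(2\pi)^{-n/2}|B_\varrho|\le\Big(\frac{e\varrho^2}n\Big)^{n/2},
\qquad\text{so that}\qquad\varrho^2\ge\frac ne\,m^{-2/n}.
\]
Take $u=\min\big(1,n(|x|-\varrho)_+/\varrho\big)$. It equals $1$ outside $B(0,R/2)$, and $\int|\nabla u|^2\le e\,n^2\varrho^{-2}|B_\varrho|$. From \eqref{eq:front} and \eqref{eq:llt},
\[
M_d(q)\ge c\,m\,\varrho^2n^{-3/2}\ge c\,\frac{m^{1-2/n}}{\sqrt n}\qquad\text{whenever }3\le n\le d\text{ and }m\ge C5^n.
\]
The choice $n=d$ gives the lower bound in a fixed dimension. If $d\ge\log q$, the choice $n=\lfloor\frac12\log m\rfloor$ is allowed for large $m$ and gives $M_d(q)\ge cq/\sqrt{\log q}$. This completes the proof of Theorem \ref{thm:large}.

\section{Conclusion}\label{sec:concl}

The $q$-Fisher information is monotone up to a constant factor along the heat flow for every positive $q\ge1-2/d$, and for no other $q>0$. In particular, a form of concavity of Tsallis entropy survives at every $q>3$, with a constant independent of the dimension. The optimal constant leaves the value one with an essential singularity at $q=3$. For large $q$, its order is attained by densities with small holes.

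We have not computed the absolute constants in Theorem \ref{thm:onset}. We also do not know whether the ratio of $M_d(q)-1$ to the exponential in \eqref{eq:onset} converges as $q\downarrow3$. Since our lower bound near the endpoint is one-dimensional, it is natural to ask whether $M_d(q)=M_1(q)$ on an interval to the right of $3$. By Theorem \ref{thm:large}, this equality fails for $d\ge2$ once $q$ is large.

\end{document}
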